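\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{On the necessity of integral action for second-order nonlinear systems under persistent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which controllers can remove the mean steady-state error of an uncertain second-order nonlinear system whose noise never dies out. We consider a constant setpoint, a smooth plant with nondegenerate noise in the velocity equation, and a finite-dimensional nonlinear controller that is either analytic, or smooth, accessible and observable. The nominal closed loop is assumed to satisfy linear growth bounds, to have a Lyapunov function of quadratic growth, and to be ergodic. First, we show that the mean error stays at zero under all small time-invariant perturbations of the plant if and only if some function of the controller state and the position has the error as its exact time derivative. This identity holds on the support of the steady state, and everywhere for analytic controllers. Without noise the statement is false. Next, such a controller has at least as many states as the plant has outputs. When the two numbers agree, a global change of coordinates turns it into a nonlinear PID law $u=\hat U(e,\int e,\dot e)$. Finally, we characterize the analytic equality constraints on finitely many steady-state averages that hold robustly: they are the consequences of affine constraints enforced by exact integrators.
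\end{abstract}

\section{Introduction}
A feedback loop is expected to hold its output at the setpoint although the plant is only roughly known. In practice this task is almost always given to the proportional-integral-derivative (PID) controller, whose integral term removes the static error \cite{AH}. A theory of PID should therefore explain why this structure works, and also to what extent it could have been different.

The first question is now well understood for second-order nonlinear uncertain systems. Explicit stabilizing gains were found in \cite{ZG17,ZG22}, exact gain regions in \cite{Z26,ZZG26}, and stochastic systems whose noise vanishes at the setpoint were treated in \cite{ZZG23}. Zhao and Yuan \cite{ZY} allowed the noise to persist, and proved that PID control keeps the mean-square tracking error bounded, with a bound that involves the noise intensity. In their setting the error need not converge to zero. What can still be regulated exactly is a statistic of the error, above all its mean, which we call the \emph{offset}. All these works give sufficient structures. They do not say whether another nonlinear controller could remove the offset by other means.

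For linear systems, the second question is answered by the internal model principle of Francis and Wonham \cite{FW}. Its deterministic nonlinear versions \cite{HW,Sontag} describe the controller on the set where the error vanishes, and they cannot force a linear integrator: $\dot z=\tanh e$ has the same equilibria as $\dot z=e$. Linear internal models are known to be sufficient for robust nonlinear regulation \cite{AP}, including regulation of the average of the error \cite{BAM}. The closest necessity results under noise concern biochemical reaction networks, where robust adaptation of a mean requires an antithetic integral motif \cite{BGK,Aoki,GK}. These results rely on the reaction structure. We know of no counterpart for general nonlinear controllers.

We prove such a counterpart for the model of \cite{ZY}, with a constant setpoint and nondegenerate noise. The controller is analytic, or smooth, accessible and observable. Growth, stability and ergodicity are assumed for one nominal plant only. Our contributions are the following.
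\begin{itemize}
\item The offset remains zero under small perturbations of the plant nonlinearity if and only if the controller contains an exact integrator of the error. The perturbations are static: they involve no time dependence, exosystem or unmodeled dynamics.
\item Such a controller has order at least $n$, the number of outputs. If the order is $n$, it is globally a nonlinear PID controller. In every order, it winds up under a persistent error.
\item An analytic equation between finitely many steady-state averages holds robustly only if it follows from affine equations that the controller integrates. For instance, the variance of a scalar error cannot be held fixed unless its mean is held fixed too.
\end{itemize}

The difficulty is that a static plant has no memory and does not see the controller state, while the conclusion concerns that state. We overcome it in two moves. Noise makes the offset analytic in the perturbation, so robustness to small perturbations extends to large ones. Large oscillating perturbations then imitate forces that depend on the hidden state. The second move adapts Lie bracket averaging \cite{KJ,Liu}, the saturation technique of geometric control \cite{JK}, and perturbed test functions \cite{Kushner}.

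Section 2 formulates the problem, Section 3 states the results, and Section 4 proves them. Section 5 concludes, and three supporting lemmas are proved in the Appendix.

\section{Problem Formulation}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|\cdot|_F$ for the Frobenius norm. The standard basis of $\R^n$ is $\xi_1,\dots,\xi_n$, and $x_j,v_j$ are the components of $x,v\in\R^n$. Put $\partial_j=\partial/\partial v_j$ and $\nabla_v=(\partial_1,\dots,\partial_n)$. Smooth means $C^\infty$, and analytic means real analytic. For a measure $\nu$, let $\nu(\phi)=\int\phi\,\dd\nu$. The total variation distance is $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The control systems}
The plant is
\begin{equation}\label{sys}
\dd x=v\,\dd t,\qquad \dd v=f(x,v,u)\,\dd t+g(x,v)\,\dd B_t,
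\end{equation}
where $x,v,u\in\R^n$, $g$ is an $n\times n$ matrix, and $B_t$ is an $n$-dimensional standard Brownian motion. A constant disturbance is included in $f$. The setpoint $r\in\R^n$ is constant and the error is $e=r-x$, so that $\dot e=-v$. The controller is
\begin{equation}\label{ctrl}
\dot z=F(x,v,z),\qquad u=U(x,v,z),\qquad z\in\R^m,
\end{equation}
where $F$ and $U$ may depend on $r$ in any way. We call $m$ its order. The classical PID controller has $m=n$ and
\begin{equation}\label{pid}
F=e,\qquad U=k_pe+k_iz+k_d\dot e .
\end{equation}

The closed-loop state is $X=(x,v,z)\in\R^N$, with $N=2n+m$. The plant sees only
$$y=y(X)=(x,v,U(X))\in\R^{3n}.$$
Functions of $y$ will be regarded as functions of $X$. The generator of the closed loop is
$$\LL=Y+f(y)\cdot\nabla_v+\tfrac12\,\mathrm{tr}\big(gg^\top\nabla_v^2\big),\qquad Y:=v\cdot\nabla_x+F\cdot\nabla_z,$$
and $P_t$ is its transition kernel. Note that $Y$ does not depend on the plant. Let $\mathcal O$ be the smallest set of functions that contains the components of $y$ and is stable under $Y,\partial_1,\dots,\partial_n$.

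\subsection{Assumptions}
\noindent\textbf{Assumption 1.} The functions $f$ and $g$ are smooth and grow at most linearly. The matrix $g(x,v)$ is invertible at every point.

\medskip\noindent\textbf{Assumption 2.} The functions $F$ and $U$ are smooth, $F$ grows at most linearly, and the first and second derivatives of $U$ are bounded. In addition, at least one of the following holds:

(a) $F$ and $U$ are analytic;

(b) the fields $Y,\partial_1,\dots,\partial_n$ and their iterated Lie brackets span $\R^N$ at every point, and $\mathcal O$ separates the points of $\R^N$.

\begin{remark}
For $n=1$, Assumption 1 describes the smooth plants of \cite{ZY} with $g\neq0$, without the bounds on the derivatives. For $n>1$ we need noise in every velocity direction, whereas \cite{ZY} uses a scalar Brownian motion. Smooth input saturation may be included in $f$. Condition (b) consists of accessibility and observability conditions of the usual kind \cite{HK}. Neither has to be checked in case (a).
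\end{remark}

\noindent\textbf{Assumption 3.} (i) There is $V\in C^2(\R^N)$ with bounded Hessian such that $V\ge c_0|X|^2$ and $\LL V\le-\alpha_0V+\beta_0$, for some positive $c_0,\alpha_0,\beta_0$.

(ii) There is a probability measure $\mu$ such that $d_{TV}(P_t(X,\cdot),\mu)\to0$ as $t\to\infty$, uniformly for $X$ in compact sets.

\begin{remark}
Part (i) is the type of estimate obtained for PID in \cite{ZY}. Part (ii) says that the loop has a statistical steady state. It excludes, for example, a controller mode that the error cannot influence. Both parts are imposed on the nominal plant only.
\end{remark}

Let $S$ be the support of $\mu$. Lemma \ref{l3} will show that $S$ is invariant for the controller under every velocity signal. Thus $S$ is the region in which the controller operates.

For $\delta\in C_c^\infty(\R^{3n},\R^n)$, replace $f$ by $f+\delta$. By Lemma \ref{l2}, the new closed loop has a unique invariant probability measure $\mu_\delta$, and $\mathbf Ee(t)\to\mu_\delta(e)$ from every initial state.

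\begin{definition}\label{d1}
The controller is \emph{robustly offset-free} if, for each $\delta\in C_c^\infty(\R^{3n},\R^n)$, there is $\lambda_0>0$ such that $\mu_{\lambda\delta}(e)=0$ whenever $|\lambda|<\lambda_0$.
\end{definition}

\begin{definition}\label{d2}
The controller \emph{integrates} a scalar or vector function $\phi(y)$ if there is a smooth function $h(x,z)$ on $\R^{n+m}$ such that
\begin{equation}\label{int}
\frac{\partial h}{\partial x}\,v+\frac{\partial h}{\partial z}\,F(x,v,z)=\phi(y)\qquad\text{for all }X\in S.
\end{equation}
\end{definition}

Identity (\ref{int}) says that $\frac{\dd}{\dd t}h(x(t),z(t))=\phi(y(t))$ along every trajectory of the controller in $S$, whichever plant produces it.

\section{The main results}
\subsection{PID removes the offset}
We begin with the sufficiency of PID, which also shows that the assumptions can be met. The gain conditions and the Lyapunov function are taken from \cite{ZZG23,ZY}.

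\begin{theorem}\label{t1}
Let Assumption 1 hold. Suppose that $\|\partial f/\partial x\|\le L_1$, $\|\partial f/\partial v\|\le L_2$, $\|\partial f/\partial u\|\le\bar b$, that the symmetric part of $\partial f/\partial u$ is at least $\underline bI_n>0$, and that
$$|g(x,v)-g(x',v')|_F\le N_1|x-x'|+N_2|v-v'|.$$
Let the positive gains satisfy
\begin{equation}\label{gain}
k_p^2-2k_ik_d>\bar k+k_dN_1^2/\underline b,\qquad k_d^2-k_p/\underline b>\bar k+k_dN_2^2/\underline b,
\end{equation}
where $\bar k=(L_1+L_2)(k_p+k_d)/\underline b$. Then the PID controller (\ref{pid}) satisfies Assumptions 2 and 3. For every plant $f+\delta$ with $\delta\in C_c^\infty(\R^{3n},\R^n)$ and every initial state, $\mathbf Ee(t)\to0$ exponentially.
\end{theorem}

\subsection{Necessity of integral action}
The following converse is the central result of the paper.

\begin{theorem}\label{t2}
Under Assumptions 1--3, the following statements are equivalent:

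(i) the controller is robustly offset-free;

(ii) the controller integrates the error $e$;

(iii) $\mu_\delta(e)=0$ for every $\delta\in C_c^\infty(\R^{3n},\R^n)$, however large.

\noindent In case (a) of Assumption 2, the function $h$ in (ii) can be chosen analytic, with (\ref{int}) valid on all of $\R^N$.
\end{theorem}

Let us comment on this theorem. First, suppose that the nominal $f$ satisfies the derivative bounds of Theorem \ref{t1} with some margin. Then so does $f+\lambda\delta$ for small $\lambda$. Hence any controller that satisfies Assumptions 2--3 and removes the offset throughout this uncertainty class must compute $\int e\,\dd t$ exactly.

Second, the noise may be arbitrarily weak, but it cannot be absent. Take $n=1$, a plant and gains as in Theorem \ref{t1}, and replace the integrator by
\begin{equation}\label{ex}
\dot z=e+\eta\sin e,\qquad 0<\eta<1 .
\end{equation}
Without noise, every equilibrium has $e=0$, and for small $\eta$ the equilibrium is locally exponentially stable. So this controller regulates robustly. With noise, Assumptions 2(a) and 3 hold, as the proof of Theorem \ref{t1} shows. But (\ref{int}) would give $\partial h/\partial x=0$ and $h'(z)=e/(e+\eta\sin e)$ for all $e\ne0$, which is impossible. Arbitrarily small perturbations of the plant therefore produce a nonzero offset.

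Third, if the controller does not integrate the error, then zero offset is exceptional. Indeed, some $\delta_0$ has $\mu_{\delta_0}(e)\ne0$. By the analyticity in Lemma \ref{l2}, the offset vanishes only at isolated points of any line through $\delta_0$.

\subsection{Controllers of minimal order}
\begin{theorem}\label{t3}
Let Assumptions 1--3 hold and let the controller be robustly offset-free. Then $m\ge n$. If $m=n$, then $S=\R^N$, and $(x,z)\mapsto(x,h(x,z))$ is a diffeomorphism of $\R^{2n}$. In the new coordinate $\hat z=h(x,z)$, the controller is the nonlinear PID law
$$\frac{\dd\hat z}{\dd t}=e,\qquad u=\hat U(e,\hat z,\dot e)$$
for some smooth function $\hat U$.
\end{theorem}

\begin{corol}\label{c1}
Let Assumptions 1--3 hold and let the controller be robustly offset-free. Start it in $S$, or anywhere in case (a), and feed it a $C^1$ error signal that is eventually equal to a nonzero constant. Then $|z(t)|\to\infty$.
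\end{corol}

\begin{remark}
An anti-windup scheme is meant to keep $z$ bounded in exactly this situation. Under our assumptions, every scheme that succeeds has a nonzero offset on plants arbitrarily close to the nominal one. The result does not estimate the size of that offset.
\end{remark}

\subsection{Other steady-state specifications}
Let $\varphi:\R^{3n}\to\R^q$ and $\Gamma:\R^q\to\R$ be analytic, with $|\varphi(y)|\le C(1+|y|^2)$. We say that the specification $(\varphi,\Gamma)$ \emph{holds robustly} if, for each $\delta\in C_c^\infty(\R^{3n},\R^n)$,
$$\Gamma\big(\mu_{\lambda\delta}(\varphi)\big)=0\qquad\text{for all sufficiently small }|\lambda|.$$
Definition \ref{d1} is the case $\varphi=e$, $\Gamma(s)=|s|^2$.

\begin{theorem}\label{t4}
Under Assumptions 1--3, the specification $(\varphi,\Gamma)$ holds robustly if and only if there is an affine map $\ell$ on $\R^q$ such that

(i) $\ell(s)=0$ implies $\Gamma(s)=0$;

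(ii) the controller integrates $\ell(\varphi(y))$.

\noindent When this is so, $\ell(\mu_\delta(\varphi))=0$ for every $\delta\in C_c^\infty(\R^{3n},\R^n)$. In case (a) of Assumption 2, $h$ can be chosen analytic, with (\ref{int}) valid on all of $\R^N$.
\end{theorem}

\begin{remark}
Take $n=1$, $\varphi=(e,e^2)$ and $\Gamma(s)=s_2-s_1^2-\sigma^2$, which prescribes the variance of the error. The zero set of $\Gamma$ is a parabola and contains no line. A controller that holds the variance robustly must therefore also fix the mean, and it must integrate both $e-s_1$ and $e^2-s_2$ for some constants $s_1,s_2$.
\end{remark}

\section{Proofs of the main results}
We need a larger class of perturbations. Let $\D$ be the space of bounded smooth maps $\delta:\R^N\to\R^n$ that vanish when $|y(X)|$ is large enough. Such a drift may depend on the hidden state $z$. Put
$$\LL_\delta=\LL+\delta\cdot\nabla_v,$$
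and let $P_t^\delta$ be the corresponding kernel. Let $\mathcal N$ be the set of smooth functions that take equal values at any two points not separated by $\mathcal O$. The next three lemmas hold under Assumptions 1--3.

\begin{lemma}\label{l1}
For each $R>0$ there are constants $p>1$, $\alpha,\beta>0$ and a $C^2$ function $W\ge1$, with $c(1+|X|^2)\le W\le C(1+|X|^2)$, such that
$$\LL_\delta W\le-\alpha W+\beta,\qquad \LL_\delta W^p\le-\alpha W^p+\beta$$
for all $\delta\in\D$ vanishing on $\{|y|>R\}$.
\end{lemma}

The point is that $W$ and the constants do not depend on the size of $\delta$.

\begin{lemma}\label{l2}
For $\delta\in\D$, the diffusion generated by $\LL_\delta$ does not explode and has a unique invariant probability measure $\mu_\delta$. There are $C,\gamma>0$, depending on $\delta$, such that
$$|P_t^\delta\phi(X)-\mu_\delta(\phi)|\le C(1+|X|^2)e^{-\gamma t}$$
for every Borel function with $|\phi|\le1+|X|^2$. In the situation of Lemma \ref{l1}, $\mu_\delta(W^p)\le\beta/\alpha$. For such $\phi$ and any $\delta_1,\dots,\delta_J\in\D$, the map $\lambda\mapsto\mu_{\sum\lambda_l\delta_l}(\phi)$ is analytic on $\R^J$.
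\end{lemma}

\begin{lemma}\label{l3}
(i) The fields $Y,\partial_1,\dots,\partial_n$ and their iterated brackets span $\R^N$ everywhere. The measure $\mu$ has a smooth density, so $S$ is the closure of its interior.

(ii) $S=\{X:(x,z)\in S'\}$ for a closed set $S'$ that is forward invariant for $\dot x=v(t)$, $\dot z=F(x,v(t),z)$, for every continuous $v(\cdot)$.

(iii) Let $\phi$ be a smooth scalar function of $y$ with at most quadratic growth. There is a smooth $H$ with $\LL H=\mu(\phi)-\phi$ and $\partial_jH\in\mathcal N$ for all $j$. If $\delta\in\D$ and $\delta\cdot\nabla_vH$ is bounded, then
\begin{equation}\label{resp}
\mu_\delta(\phi)-\mu(\phi)=\mu_\delta(\delta\cdot\nabla_vH).
\end{equation}
\end{lemma}

The proofs of Lemmas \ref{l1}--\ref{l3} are in the Appendix. We will also use Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. In our setting it says that, for $\delta\in\D$, a probability measure $\nu$ with $\nu(\LL_\delta\zeta)=0$ for all $\zeta\in C_c^\infty(\R^N)$ is invariant, and hence equals $\mu_\delta$.

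Let $\D_0\subset\D$ be the linear span of the drifts $\chi(y)\psi(X)$, where $\psi\in\mathcal N^n$ is bounded and $\chi\in C_c^\infty(\R^{3n})$ is supported in $\{v_1\ne0\}$. The main step is to pass from small static perturbations to all of $\D_0$.

\begin{proposition}\label{p1}
Under Assumptions 1--3, if $(\varphi,\Gamma)$ holds robustly, then $\Gamma(\mu_\delta(\varphi))=0$ for every $\delta\in\D_0$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{p1}.}
Fix $R>1$ and put
$$G=\{y\in\R^{3n}:\ |y|<R,\ |v_1|>1/R\}.$$
It suffices to treat sums of drifts $\chi\psi$ with $\chi\in C_c^\infty(G)$. We call the functions $\chi(y(X))$ with $\chi\in C_c^\infty(G)$ \emph{static}.

\medskip\emph{Step 1. Safe drifts.} Take $W,p,\alpha,\beta$ from Lemma \ref{l1}. Let $\mathcal P$ be the set of probability measures $\nu$ on $\R^N$ with
$$\nu(W^p)\le\beta/\alpha,\qquad\Gamma(\nu(\varphi))=0.$$
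Since $|\varphi|\le CW$ and $p>1$, this set is weakly compact.

Fix an open ball $\mathbb B\subset\R^N$. A continuous map $\delta:\overline{\mathbb B}\to\R^n$ is called \emph{safe} if some $\nu\in\mathcal P$ satisfies $\nu(\LL_\delta\zeta)=0$ for all $\zeta\in C_c^\infty(\mathbb B)$.

Every $\delta$ with static components is safe. Indeed, $\lambda\mapsto\Gamma(\mu_{\lambda\delta}(\varphi))$ is analytic on $\R$ by Lemma \ref{l2} and vanishes near $0$. It therefore vanishes at $1$, and $\mu_\delta\in\mathcal P$.

We also have the following limit principle.
\begin{quote}
$(*)$ Let $\delta_j$ be safe and let $\delta$ be continuous. Suppose that for each $\zeta\in C_c^\infty(\mathbb B)$ there are $\zeta_j\in C_c^\infty(\mathbb B)$ with $\LL_{\delta_j}\zeta_j\to\LL_\delta\zeta$ uniformly. Then $\delta$ is safe.
\end{quote}
To see this, take a weak limit point $\nu\in\mathcal P$ of the measures $\nu_j$ associated with $\delta_j$. Along the subsequence, $\nu(\LL_\delta\zeta)=\lim\nu_j(\LL_{\delta_j}\zeta_j)=0$. In particular, uniform limits of safe drifts are safe.

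\medskip\emph{Step 2. Averaging.} Let $\mathcal E$ be the space of smooth functions on $\overline{\mathbb B}$ that vanish outside $y^{-1}(K)$ for some compact $K\subset G$. For $A,D\in\mathcal E^n$ and a smooth function $\omega$ without zeros on their supports, define
$$[A,D]_\omega=(A\cdot\nabla_v)(D/\omega)-(D\cdot\nabla_v)(A/\omega).$$

Fix $b\in\mathcal E^n$ and $J\ge1$. For $l=1,\dots,J$, let $A_l,D_l\in\mathcal E^n$ and $\vartheta_l\in C^\infty(\overline{\mathbb B})$ depend on a parameter $\epsilon\to0$, and put $\omega_l=Y\vartheta_l$. Suppose that
\begin{itemize}
\item[(A1)] for each $j\ge0$, the derivatives of order $j$ of $A_l,D_l,\omega_l$ are $O(\epsilon^{-j})$;
\item[(A2)] $\nabla_v\vartheta_l=0$ on the supports of $A_l$ and $D_l$;
\item[(A3)] $|\omega_l-v_1|\le1/(4JR)$ on $\overline{\mathbb B}$.
\end{itemize}
With $k=\epsilon^{-6}$, set
\begin{equation}\label{osc}
\delta_\epsilon=b+\sum_{l=1}^J\sqrt{2lk}\,\big(A_l\cos(lk\vartheta_l)+D_l\sin(lk\vartheta_l)\big).
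\end{equation}

\noindent\textbf{Claim.} \emph{If $\delta_\epsilon$ is at uniform distance $o(1)$ from a safe drift, and $b+\sum_l[A_l,D_l]_{\omega_l}\to\delta$ uniformly, then $\delta$ is safe.}

\medskip To prove the claim, put $Z_l=\sqrt{l/2}\,(A_l-\mathrm iD_l)\cdot\nabla_v$ and $\theta_l=l\vartheta_l$ for $l>0$, and let $Z_{-l}=\overline{Z_l}$, $\theta_{-l}=-\theta_l$. Then
$$\LL_{\delta_\epsilon}=\LL_b+\sqrt k\sum_le^{\mathrm ik\theta_l}Z_l,$$
where the indices now range over $\pm1,\dots,\pm J$. By (A3), on $\{y\in G\}$ we have $|Y\theta_l|\ge1/(2R)$, and $|Y\theta_l+Y\theta_{l'}|\ge1/(2R)$ if $l+l'\ne0$. Given $\zeta\in C_c^\infty(\mathbb B)$, we may thus define
$$\zeta_l=\frac{\mathrm iZ_l\zeta}{Y\theta_l},\qquad \zeta_{ll'}=\frac{\mathrm iZ_{l'}\zeta_l}{Y\theta_l+Y\theta_{l'}}\quad(l+l'\neq0),$$
and the real test function
$$\zeta^\epsilon=\zeta+k^{-1/2}\sum_le^{\mathrm ik\theta_l}\zeta_l+k^{-1}\sum_{l+l'\ne0}e^{\mathrm ik(\theta_l+\theta_{l'})}\zeta_{ll'}.$$
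By (A2), $v$-derivatives never act on the exponentials. For example,
$$\LL_b(e^{\mathrm ik\theta_l}\zeta_l)=e^{\mathrm ik\theta_l}\big(\LL_b\zeta_l+\mathrm ik(Y\theta_l)\zeta_l\big).$$
In $\LL_{\delta_\epsilon}\zeta^\epsilon$, the terms of order $\sqrt k$ cancel by the choice of $\zeta_l$. The terms of order one with $l+l'\ne0$ cancel by the choice of $\zeta_{ll'}$. Using (A1) for the rest, we obtain
$$\LL_{\delta_\epsilon}\zeta^\epsilon=\LL_b\zeta+\sum_lZ_{-l}\zeta_l+O\big(k^{-1/2}\epsilon^{-2}+k^{-1}\epsilon^{-3}\big).$$
The remainder is $O(\epsilon)$. For $l>0$,
\begin{align*}
Z_{-l}\zeta_l+Z_l\zeta_{-l}&=A_l\cdot\nabla_v\Big(\frac{D_l\cdot\nabla_v\zeta}{\omega_l}\Big)-D_l\cdot\nabla_v\Big(\frac{A_l\cdot\nabla_v\zeta}{\omega_l}\Big)\\
&=[A_l,D_l]_{\omega_l}\cdot\nabla_v\zeta,
\end{align*}
because the second derivatives of $\zeta$ cancel. Hence $\LL_{\delta_\epsilon}\zeta^\epsilon\to\LL_\delta\zeta$ uniformly. Moreover, $\nabla_v\zeta^\epsilon$ is bounded, so this convergence survives when $\delta_\epsilon$ is replaced by the nearby safe drift. The claim follows from $(*)$.

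\medskip\emph{Step 3. A maximal space of safe drifts.} Call a linear space $\A\subset\mathcal E$ \emph{admissible} if it contains the static functions, is stable under multiplication by smooth functions of $(x,v)$, and every element of $\A^n$ is safe. By Step 1, the static functions form an admissible space. By Zorn's lemma there is a maximal one, which we denote by $\A$. Its uniform closure in $\mathcal E$ is admissible, so $\A$ is closed in $\mathcal E$. Note that $a/v_1\in\A$ for $a\in\A$, since $|v_1|>1/R$ on $G$.

Apply the claim with $\vartheta_l=x_1$, so that $\omega_l=v_1$, and with $b,A_l,D_l\in\A^n$ independent of $\epsilon$. Then $\delta_\epsilon\in\A^n$, and we conclude that
\begin{equation}\label{br}
b+\sum_l[A_l,D_l]_{v_1}\quad\text{is safe for all }b,A_l,D_l\in\A^n.
\end{equation}
Direct computation gives, for any $\omega$ as in Step 2,
\begin{equation}\label{sq}
[a\xi_j,\pm v_ja\xi_j]_\omega=\pm\frac{a^2}{\omega}\,\xi_j .
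\end{equation}
For $a,a'\in\A$ we have $4aa'=\big((v_1a+a')^2-(v_1a-a')^2\big)/v_1$. So $aa'\xi_j$ is a sum of two brackets of the form in (\ref{br}). Thus $\A+\mathrm{span}\{aa':a,a'\in\A\}$ is admissible, and by maximality $\A$ is closed under products.

Next, let $a\in\A$, and let $\chi$ be static and equal to $1$ near the support of $a$. Then
$$[\chi\xi_i,v_1a\xi_j]_{v_1}=(\partial_ia)\xi_j-v_1a\,\partial_j(1/v_1)\,\xi_i,$$
and the last term belongs to $\A^n$. Also $\rho\,\partial_ia=\partial_i(\rho a)-a\,\partial_i\rho$ for any smooth $\rho(x,v)$. Hence $\A+\mathrm{span}\{\partial_ia\}$ is admissible, and $\A$ is closed under each $\partial_i$.

Now define
$$\M=\{\psi\in C^\infty(\R^N):\ \psi\A\subset\A\}.$$
This is an algebra containing the smooth functions of $(x,v)$. It contains the components of $U$, because $U_ia=(\chi U_i)a$ and $\chi U_i$ is static. It is stable under $\partial_i$, because $(\partial_i\psi)a=\partial_i(\psi a)-\psi\,\partial_ia$. Finally, it contains every smooth function that is a uniform limit on $\overline{\mathbb B}$ of its elements. In particular, $\cos\psi$ and $\sin\psi$ belong to $\M$ whenever $\psi$ does.

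\medskip\emph{Step 4. The algebra $\M$ is stable under $Y$.} Let $\psi\in\M$. We would like to use $x_1+s\psi$ as a phase, but (A2) forbids dependence on $v$. We therefore freeze $v$ on small cells.

Choose $\rho\in C_c^\infty((-1,1)^n)$ with $\sum_{\kappa\in\mathbb Z^n}\rho(v-\kappa)^2=1$. Choose $\tilde\rho\in C_c^\infty((-2,2)^n)$ equal to $1$ on $[-1,1]^n$. For each class $\gamma\in\mathbb Z^n/4\mathbb Z^n$, set
$$\rho_\gamma(v)=\sum_{\kappa\in\gamma}\rho(v/\epsilon-\kappa),\qquad \psi_\gamma(X)=\sum_{\kappa\in\gamma}\tilde\rho(v/\epsilon-\kappa)\,\psi(x,\epsilon\kappa,z).$$
The summands of each sum have disjoint supports, so $\sum_\gamma\rho_\gamma^2=1$. Since $Y$ contains no $v$-derivative, the derivatives of order $j\geq0$ of $Y\psi_\gamma$ are $O(\epsilon^{-j})$ on $\overline{\mathbb B}$. On the support of $\rho_\gamma$ in $\overline{\mathbb B}$, we have
\begin{equation}\label{frozen}
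\nabla_v\psi_\gamma=0,\qquad Y\psi_\gamma=Y\psi+O(\epsilon).
\end{equation}
Replace $\psi(x,\epsilon\kappa,z)$ in the definition of $\psi_\gamma$ by the Taylor polynomial
$$\sum_{|\sigma|\le9}\frac{\partial_v^\sigma\psi(X)}{\sigma!}(\epsilon\kappa-v)^\sigma .$$
By Step 3 this gives a function $\tilde\psi_\gamma\in\M$, and $|\tilde\psi_\gamma-\psi_\gamma|=O(\epsilon^{10})$ on $\overline{\mathbb B}$.

Let $a,b\in\A^n$, and let $\chi$ be static and equal to $1$ on the support of $a$. Put $a_j^\pm=(a_j\pm\chi)/2$, so that $a_j=(a_j^+)^2-(a_j^-)^2$. Let $l$ enumerate the $J=2n4^n$ triples $(j,\pm,\gamma)$, and take
$$A_l=\rho_\gamma a_j^\pm\xi_j,\qquad D_l=\pm v_jA_l,\qquad\vartheta_l=x_1+s\psi_\gamma .$$
Conditions (A1)--(A3) hold for all small $s>0$, with a threshold independent of $\epsilon$, $a$ and $b$. Replacing $\psi_\gamma$ by $\tilde\psi_\gamma$ in (\ref{osc}) gives a drift in $\A^n$, and changes $\delta_\epsilon$ by $O(k^{3/2}\epsilon^{10})=O(\epsilon)$. By (\ref{sq}) and (\ref{frozen}),
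$$\sum_l[A_l,D_l]_{\omega_l}=\sum_\gamma\frac{\rho_\gamma^2\,a}{v_1+sY\psi_\gamma}\longrightarrow\frac{a}{v_1+sY\psi}\qquad\text{uniformly}.$$
The claim shows that $b+a/(v_1+sY\psi)$ is safe. Thus $\A+(v_1+sY\psi)^{-1}\A$ is admissible, and it equals $\A$. For scalar $a\in\A$, it follows that $\A$ contains
$$\frac1s\Big(v_1a-\frac{v_1^2a}{v_1+sY\psi}\Big)=\frac{v_1\,aY\psi}{v_1+sY\psi}.$$
As $s\to0$, this converges uniformly to $aY\psi$. Hence $Y\psi\in\M$.

\medskip\emph{Step 5. Conclusion.} Steps 3 and 4 give $\mathcal O\subset\M$. By the Stone--Weierstrass theorem, each function in $\mathcal N$ is a uniform limit on $\overline{\mathbb B}$ of polynomials in elements of $\mathcal O$. So $\mathcal N\subset\M$.

Let $\delta$ be a finite sum of drifts $\chi\psi$ with $\chi$ static and $\psi\in\mathcal N^n$ bounded. Then $\delta\in\A^n$, so $\delta$ is safe. This holds for every ball $\mathbb B$, and $\mathcal P$ does not depend on $\mathbb B$. Let the balls increase to $\R^N$. By compactness we obtain $\nu\in\mathcal P$ with $\nu(\LL_\delta\zeta)=0$ for all $\zeta\in C_c^\infty(\R^N)$. Echeverr\'ia's theorem gives $\nu=\mu_\delta$, and so $\Gamma(\mu_\delta(\varphi))=0$. \hfill$\square$

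\medskip\noindent\textbf{Proof of Theorem \ref{t1}.}
To cover example (\ref{ex}) as well, we check the assumptions for $F=e+\eta\sin e$, taken componentwise, with $0\le\eta<1$. Assumption 2(a) is clear.

The map $f(r,0,\cdot)$ is strongly monotone, so it has a zero $u^*$. Put $w=(w_0,w_1,w_2)=(u^*/k_i-z,\,x-r,\,v)$ and $\bar w=k_iw_0+k_pw_1+k_dw_2$. Then $u=u^*-\bar w$. By the mean value formula, $f(y)=Aw_1+Bw_2-\Theta\bar w$, where $\|A\|\le L_1$, $\|B\|\le L_2$ and $\bar w^\top\Theta\bar w\ge\underline b|\bar w|^2$.

Under (\ref{gain}), Lemma 2 of \cite{ZY} provides a constant matrix $Q>0$, with lower right block $\frac12k_dI_n$, and a constant $\gamma>0$, such that
$$2w^\top Q\begin{bmatrix}w_1\\w_2\\Aw_1+Bw_2-\Theta\bar w\end{bmatrix}+\frac{k_d}2\big(N_1|w_1|+N_2|w_2|\big)^2\le-\gamma|w|^2 .$$
(That lemma has $|Cw_1+Dw_2|^2$ in the second term, for arbitrary $\|C\|\le N_1$ and $\|D\|\le N_2$, and we have maximized over $C,D$. Its proof uses $\Theta$ only through the quadratic form.) Now $|g|_F\le|g(r,0)|_F+N_1|w_1|+N_2|w_2|$, and $\eta\sin e$ is bounded. Hence
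$$\LL(w^\top Qw)\le-\gamma|w|^2+C(1+|w|),$$
and Assumption 3(i) holds with $V=1+w^\top Qw$.

We have $[\partial_j,Y]=\partial/\partial x_j$ and $[\partial/\partial x_j,Y]=-(1+\eta\cos e_j)\,\partial/\partial z_j$. Thus the parabolic H\"ormander condition holds, and $P_t$ has a smooth density \cite{Hor}. By choosing $v(\cdot)$, any state can be steered to any other in any given time, so $P_t(X,\cdot)$ has full support \cite{SV}. These two properties and the Lyapunov inequality imply $d_{TV}(P_t(X,\cdot),\mu)\le CV(X)e^{-ct}$ for some $\mu$; see \cite[Section 2]{MSH}. This gives Assumption 3(ii).

Finally, let $\eta=0$. In the stationary regime of the plant $f+\delta$, we have $\mu_\delta(e)=\mathbf E[z(1)-z(0)]=0$. Lemma \ref{l2} gives exponential convergence. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorems \ref{t2} and \ref{t4}.}

\emph{Step 1. Sufficiency.} Suppose that the controller integrates a continuous function $\phi(y)$ of at most quadratic growth, and let $\delta\in\D$. By Lemma \ref{l3}(ii), perturbed trajectories that start in $S$ remain there. So $\mu_\delta(S)=1$ by Lemma \ref{l2}. In the stationary regime,
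$$\frac1T\int_0^T\phi(y(t))\,\dd t=\frac{h(x(T),z(T))-h(x(0),z(0))}{T}.$$
The right side tends to zero in probability. The left side tends to $\mu_\delta(\phi)$ by the ergodic theorem. Hence
\begin{equation}\label{suff}
\mu_\delta(\phi)=0\qquad\text{for all }\delta\in\D.
\end{equation}
With $\phi=\ell(\varphi)$, this proves the sufficiency in Theorem \ref{t4}, and also that $\ell(\mu_\delta(\varphi))=0$.

\medskip\emph{Step 2. Construction of the integrators.} Now let $(\varphi,\Gamma)$ hold robustly. For $\delta\in\D_0$, put
$$T(\delta)=\frac{\dd}{\dd\lambda}\,\mu_{\lambda\delta}(\varphi)\Big|_{\lambda=0}.$$
By Lemma \ref{l2}, $T$ is linear, so $\Lambda=T(\D_0)$ is a subspace of $\R^q$. Fix a vector $a\in\Lambda^\perp$, and let $\phi=a\cdot(\varphi-\mu(\varphi))$. Take $H$ from Lemma \ref{l3}(iii), so that $\LL H=-\phi$.

For a nonnegative $\chi\in C_c^\infty(\R^{3n})$ supported in $\{v_1\ne0\}$, the drift
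$$\delta=\chi(y)\,\frac{\nabla_vH}{1+|\nabla_vH|^2}$$
belongs to $\D_0$. Apply (\ref{resp}) to $\lambda\delta$, divide by $\lambda$, and let $\lambda\to0$. This gives
$$0=a\cdot T(\delta)=\mu\Big(\chi(y)\,\frac{|\nabla_vH|^2}{1+|\nabla_vH|^2}\Big).$$
Since $\chi$ is arbitrary and $\mu$ has a density, $\nabla_vH=0$ on $S$. Put $h(x,z)=-H(x,0,z)$. By Lemma \ref{l3}(ii), $H=-h$ on $S$. In the interior of $S$, we therefore have $Yh=-\LL H=\phi$. By continuity this holds on all of $S$, so the controller integrates $\phi$.

\medskip\emph{Step 3. The affine constraint.} Let $\ell(s)$ be the orthogonal projection of $s-\mu(\varphi)$ onto $\Lambda^\perp$. By Step 2, the controller integrates $\ell(\varphi)$. By (\ref{suff}), $\mu_\delta(\varphi)$ lies in the affine space $\{\ell=0\}=\mu(\varphi)+\Lambda$ for every $\delta\in\D$.

Choose $\delta_1,\dots,\delta_J\in\D_0$ whose images under $T$ form a basis of $\Lambda$. By the inverse function theorem, the values of $\lambda\mapsto\mu_{\sum\lambda_l\delta_l}(\varphi)$ cover a neighborhood of $\mu(\varphi)$ in this affine space. Proposition \ref{p1} says that $\Gamma$ vanishes at all these values. Being analytic, $\Gamma$ vanishes on the whole affine space. This proves the necessity in Theorem \ref{t4}.

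\medskip\emph{Step 4. The analytic case.} Assume (a), and let $\phi,h$ be as in Step 2. On $\R^N\times\R$, with last coordinate $\tau$, consider the analytic fields $Y+\phi\,\partial/\partial\tau$ and $\partial_1,\dots,\partial_n$. They and their iterated brackets do not depend on $\tau$. Let $\Delta(X)\subset\R^{N+1}$ be the space they span.

Over the interior of $S$, all these fields annihilate $\tau-h$, so $\dim\Delta\le N$ there. By analyticity of the minors, $\dim\Delta\le N$ everywhere. By Lemma \ref{l3}(i), $\Delta(X)$ projects onto $\R^N$. So $\Delta$ is the graph of an analytic one-form $\varpi$ on $\R^N$, with $\varpi(Y)=\phi$ and $\varpi(\partial_j)=0$.

On the interior of $S$ we have $\varpi=\dd h$. Hence $\dd\varpi=0$ there, and then everywhere. Thus $\varpi=\dd\hat h$ for an analytic function $\hat h$ on $\R^N$. This function is independent of $v$ and satisfies $Y\hat h=\phi$ identically. The proof of Theorem \ref{t4} is complete.

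\medskip\emph{Step 5. The mean error.} In Theorem \ref{t2}, (ii) implies (iii) by (\ref{suff}), and (iii) trivially implies (i). If (i) holds, apply Steps 2--4 with $\varphi=e$ and $\Gamma(s)=|s|^2$. The affine space $\mu(e)+\Lambda$ must be $\{0\}$. So $\ell$ is the identity, which gives (ii) and the statement about case (a). \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t3} and Corollary \ref{c1}.}
Let $h$ be given by Theorem \ref{t2}, put $\Phi(x,z)=(x,h(x,z))$, and fix $(x^0,z^0)\in S'$. For $(a,b)\in\R^{2n}$, drive the controller from this point with $v(t)=a+bt$, and let $\Xi(a,b)=(x(1),z(1))$. The map $\Xi$ is smooth and takes values in $S'$. By (\ref{int}),
$$\Phi(\Xi(a,b))=\Big(x^0+a+\frac b2,\ \ h(x^0,z^0)+r-x^0-\frac a2-\frac b6\Big).$$
The right side is an affine bijection of $\R^{2n}$. Hence $\Xi$ is an injective immersion of $\R^{2n}$ into $\R^{n+m}$, and $m\ge n$.

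If $m=n$, the image of $\Xi$ is open. It is also closed, being the fixed point set of the continuous map $\Xi\circ(\Phi\circ\Xi)^{-1}\circ\Phi$. So it is all of $\R^{2n}$. It follows that $S'=\R^{2n}$, and that $\Xi$ and $\Phi$ are diffeomorphisms. Expressing $U$ in the coordinates $(e,h,\dot e)$ gives $\hat U$.

In the situation of the corollary, $x(t)$ is eventually constant, while (\ref{int}) gives $|h(x(t),z(t))|\to\infty$. Since $h$ is continuous, $|z(t)|\to\infty$. \hfill$\square$

\section{Conclusions}
We have proved a converse to the theory of PID control for second-order systems with nondegenerate noise and a constant setpoint. Under Assumptions 1--3, a controller keeps the mean error at zero robustly only by integrating the error exactly, and the controllers of order $n$ that do so are nonlinear PID laws. Exact integrators also account for every analytic equality specification of the form considered here. Our proof does not cover degenerate noise, measurement noise, discontinuous or hybrid controllers, or smooth controllers that satisfy neither (a) nor (b). It would also be useful to have a quantitative version that relates the offset to the defect in (\ref{int}).

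\section{Appendix}
\textbf{Proof of Lemma \ref{l1}.}
We modify $V$ so that it does not depend on $v$ where the perturbation acts. Take $\chi_0\in C_c^\infty(\R^{2n})$ equal to $1$ on the ball of radius $R+1$, and $\chi_1\in C_c^\infty(\R^n)$ equal to $1$ on the unit ball. For $\varrho\ge R+1$, set
$$\kappa(X)=\chi_0(x,v)\,\chi_1(U(X)/\varrho)\,v,\qquad\tilde X=(x,v-\kappa(X),z),\qquad W(X)=1+V(\tilde X).$$
On $\{|y|<R+1\}$ we have $W=1+V(x,0,z)$. Hence $\LL_\delta W=\LL W$ and $\LL_\delta W^p=\LL W^p$ for all the drifts in question.

Below, $C$ is independent of $\varrho$, while $C_\varrho$ may depend on it. The function $\kappa$ and its gradient are bounded by $C$. As $V$ has bounded Hessian, $|W-V|\le C(1+|X|)$, and $W$ is comparable to $1+|X|^2$.

Off the support of $\kappa$, we have $\LL W=\LL V$. On it, $y$ is bounded, so $f(y)$, $g$ and $\nabla_v^2\kappa$ are bounded by $C_\varrho$. Since $|YU|\le C(1+|X|)$, we get $|\LL\kappa|\le C_\varrho+C|X|/\varrho$. Let $b_0=(v,f,F)$ be the nominal drift. It\^o's formula gives, on the support of $\kappa$,
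\begin{align*}
\LL W-\LL V&\le\big(\nabla V(\tilde X)-\nabla V(X)\big)\cdot b_0-(\nabla_vV)(\tilde X)\cdot\LL\kappa+C_\varrho\\
&\le C_\varrho(1+|X|)+C|X|^2/\varrho .
\end{align*}
For $\varrho$ large, this yields $\LL W\le-\frac12\alpha_0W+\beta_1$ for some $\beta_1$. Finally, $|g^\top\nabla_vW|^2\le C_\varrho W^2$, so
$$\LL W^p\le pW^{p-1}\big(-\tfrac12\alpha_0W+\beta_1\big)+C_\varrho\,p(p-1)W^p.$$
Choosing $p>1$ close to $1$ completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{l2}.}
Take $R$ large enough for the drifts considered. Lemma \ref{l1} gives nonexplosion, the bound $P_t^\delta W\le e^{-\alpha t}W+K$ with $K=\beta/\alpha$, and the same bound for $W^p$. Write $\|\phi\|_W=\sup|\phi|/W$.

We use the following form of Harris' theorem \cite[Section 18.4]{DMPS}. Suppose that a Markov kernel $Q$ satisfies $QW\le W/2+K$, and that $d_{TV}(Q(X,\cdot),Q(X',\cdot))$ is bounded away from $1$ for $X,X'\in\{W\le5K\}$. Then $Q$ has a unique invariant probability measure $\pi$, and $\|Q^j\phi-\pi(\phi)\|_W\le Ce^{-cj}\|\phi\|_W$.

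By Assumption 3(ii), choose $T$ with $e^{-\alpha T}\le1/2$ such that
$$P_T(X,A^c)+P_T(X',A)\ge1/2$$
for all Borel sets $A$ and all $X,X'\in\{W\le5K\}$. The function $g^{-1}\delta$ is bounded. Girsanov's theorem and the Cauchy--Schwarz inequality therefore give $P_T(X,A)^2\le CP_T^\delta(X,A)$ for all $X$ and $A$. Hence $P_T^\delta(X,A^c)+P_T^\delta(X',A)\ge1/(16C)$, and Harris' theorem applies to $P_T^\delta$. By uniqueness, its invariant measure $\mu_\delta$ is invariant for every $P_t^\delta$. The convergence estimate and the moment bound follow from the bounds on $P_t^\delta W$ and $P_t^\delta W^p$.

For analyticity we use spectral perturbation, as is customary in linear response theory \cite{HM}. For $\lambda\in\mathbb C^J$, put $\sigma_\lambda=g^{-1}\sum\lambda_l\delta_l$ and, along the nominal process,
$$M_\lambda=\exp\Big(\int_0^T\sigma_\lambda^\top\dd B_t-\frac12\int_0^T\sigma_\lambda^\top\sigma_\lambda\,\dd t\Big),\qquad Q_\lambda\phi(X)=\mathbf E_X\big[M_\lambda\phi(X(T))\big].$$
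For real $\lambda$, $Q_\lambda$ is the perturbed kernel at time $T$. In general $|M_\lambda|\le e^{C|\mathrm{Im}\lambda|^2}M_{\mathrm{Re}\lambda}$, so the operators $Q_\lambda$ are locally uniformly bounded for the norm $\|\cdot\|_W$. Since $M_\lambda$ is entire in $\lambda$, Cauchy's formula shows that $Q_\lambda$ is entire in operator norm.

For real $\lambda$, Harris' theorem shows that $1$ is an isolated simple eigenvalue of $Q_\lambda$, with spectral projection $\phi\mapsto\mu_{\sum\lambda_l\delta_l}(\phi)\mathbf 1$. The Riesz projection of an isolated simple eigenvalue depends analytically on the operator \cite[Chapter VII]{Kato}. This proves the last assertion. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{l3}.}
(i) The rank condition is assumed in case (b). In case (a), Nagano's theorem \cite{Nagano} partitions $\R^N$ into the maximal integral manifolds, or leaves, of the Lie algebra generated by $Y,\partial_1,\dots,\partial_n$. Each leaf is a Borel set that is invariant under translations of $v$. The pair $(x(t),z(t))$ solves an ordinary differential equation with continuous input $v(t)$, whose vector field is tangent to the leaves. So the closed loop never leaves its initial leaf. Two distinct leaves would then contradict Assumption 3(ii). Thus there is a single leaf, and the rank is $N$.

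Since $g$ is invertible, the columns of $g\cdot\nabla_v$ and the Stratonovich drift generate the same module over $C^\infty$ as $Y,\partial_1,\dots,\partial_n$. By H\"ormander's theorem \cite{Hor}, $\LL$ and its adjoint are hypoelliptic. In particular, $\mu$ has a smooth density.

(ii) The set $\{X:P_t(X,S^c)>0\}$ is open by the Feller property, and $\mu$-null by invariance. It is therefore disjoint from $S$, and the diffusion started in $S$ stays in $S$. By the support theorem \cite{SV} and the invertibility of $g$, the same is true of every trajectory of $\dot x=v$, $\dot z=F$ with smooth $v(\cdot)$. Changing $v$ in a time that tends to zero shows that the closed set $S$ is invariant under translations of $v$. Continuous inputs are handled by approximation.

(iii) Put
$$H=\int_0^\infty\big(P_t\phi-\mu(\phi)\big)\,\dd t.$$
Each $P_t\phi$ is continuous, by the Feller property and the bound on $P_tW^p$. By Lemma \ref{l2}, $H$ is continuous and $|H|\le CW$. The function $P_t\phi$ solves Kolmogorov's backward equation in the sense of distributions. This is classical for compactly supported smooth data and coefficients, and follows in general by truncation. Hence $\LL H=\mu(\phi)-\phi$ in distributions, and $H$ is smooth by (i).

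In case (b), every smooth function belongs to $\mathcal N$. In case (a), let $\Sigma$ be the closed set of pairs $(X,X')$ not separated by $\mathcal O$. Move both points of such a pair along the same linear combination of $Y,\partial_1,\dots,\partial_n$. For $\psi\in\mathcal O$, the difference of the two values of $\psi$ is analytic in time, and all its derivatives vanish at time zero. So $\Sigma$ is invariant under translations of $v$ and under piecewise linear inputs $v(\cdot)$. By approximation, it is invariant under continuous inputs.

Now let $X(t)$ be the closed-loop solution from $X$, and drive the controller from $X'$ with the same $v(t)$. The resulting process has the same $y(t)$, so it is the closed-loop solution from $X'$. Hence $H(X)=H(X')$ on $\Sigma$. Translating $v$ and differentiating gives $\partial_jH\in\mathcal N$.

Finally, $\LL_\delta H=\mu(\phi)-\phi+\delta\cdot\nabla_vH$. Apply It\^o's formula up to the exit times from large balls. The inequality for $W^p$ in Lemma \ref{l1} makes the stopped values of $H$ uniformly integrable. Therefore
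$$P_1^\delta H-H=\int_0^1P_t^\delta\big(\mu(\phi)-\phi+\delta\cdot\nabla_vH\big)\,\dd t .$$
Integration against $\mu_\delta$ gives (\ref{resp}). \hfill$\square$

\end{document}
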